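# The Cost of the Common Class in Supervised Outlier Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised outlier detection, data from the common class are usually plentiful, and their number $n_0$ does not appear in the known minimax rate for transfer from source to target outliers. That rate, due to Kalan and Kpotufe, is attained under a transfer condition that must also hold for classifiers that violate the Type-I constraint. This requirement already fails for Gaussians in the plane. We determine how far it can be relaxed. Let $d$ be the VC dimension, $\alpha$ the Type-I threshold, $\epsilon_0$ the permitted slack, and $\rho$ the transfer exponent. We show the following.

- At a single threshold, the requirement is necessary. In the class of distributions studied by Kalan and Kpotufe, unlimited source data can be useless until $n_0$ is of order $d^3/\alpha$.
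- Suppose instead that the condition holds at each threshold in $[\alpha,\alpha+\epsilon_0]$, for feasible classifiers only. Then the minimax rate for linear classifiers gains the term $(\alpha d/(\epsilon_0^2n_0))^{1/(2\rho)}$. For fixed $\alpha$, an adaptive procedure attains this rate over every VC class.
- For classes closed under complement, a finite $n_0$ can remove the new term if and only if the Littlestone dimension $L$ is finite. The worst-case sample size is $(\Theta(1)/\epsilon_0)^{2^{L+1}-1}$, up to logarithmic factors.

## 1 Introduction

An outlier detector should miss few outliers while raising false alarms on at most a fraction $\alpha$ of the common class. When target outliers are scarce, one may train on outliers from a related source. Kalan and Kpotufe [KK23] formalized this problem through Neyman–Pearson classification. They observed that very different outlier distributions can have the same optimal classifier at every threshold. For $n_S$ source and $n_T$ target outliers, they obtained the rate

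$$
\min\Big\{\Delta+\Big(\frac d{n_S}\Big)^{\frac1{2\rho}},\ \Big(\frac d{n_T}\Big)^{\frac12}\Big\}. \tag{1.1}
$$

Here $\Delta$ is the target excess error of the source solution, and the exponent $\rho$ converts source excess error into target excess error.

The common-class sample enters (1.1) through an assumption. The conversion must hold for every classifier with Type-I error up to $\alpha+r$, where the *radius* $r$ exceeds the error in estimating Type-I errors. Agreement of optimal classifiers does not provide this. In Section 3 we give two Gaussian problems that agree at every threshold and have $\rho=1$ at radius zero, yet have no finite exponent at any positive radius.

We first show that the radius cannot be reduced (Theorem 4.1). Once it falls below the estimation error, the source can be worthless.

We then study radius zero, with the condition imposed at each threshold that the learner may use. Transfer is possible again, but the common class can become the bottleneck. For linear classifiers, $n_0$ common-class points limit accuracy just as $\epsilon_0^2n_0/\alpha$ source points would (Theorems 4.3 and 4.5). Suppose both errors must be within $\varepsilon$ of their benchmarks, and $\rho=1$. Learning from the source then takes on the order of $d/\varepsilon^4$ common-class points, whereas $d/\varepsilon^2$ suffice when learning from target outliers.

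Finally, we ask which hypothesis classes escape this cost. The answer involves the Littlestone dimension $L$. When $L$ is finite, the Type-I errors of the class leave gaps under every distribution. A learner that places its threshold in a gap recovers a feasible set exactly, and (1.1) is restored (Theorem 4.8). The sample size needed is doubly exponential in $L$, and we find its exact exponent (Theorem 4.9). When $L$ is infinite and the class is closed under complement, no finite sample suffices (Theorem 4.10).

### 1.1 Related Work

Neyman–Pearson classification over VC classes goes back to Cannon et al. [CHHS02] and Scott and Nowak [SN05]. Its distribution-free rates without transfer are studied in [KK24]. We borrow from that paper the device of a common-class distribution under which slack does not enlarge the feasible set.

Blanchard, Lee and Scott [BLS10] treat sources that mix the common class with the target. Scott [S19] treats monotonically related posteriors, and obtains rates for plug-in rules under a growth condition at the threshold.

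Transfer exponents were introduced by Hanneke and Kpotufe [HK19] and adapted to outliers in [KK23], the work closest to ours. Proposition 4.2 there shows that the exponent can be finite at one radius and infinite at a larger one. Later work also constrains infeasible classifiers. The surrogate-loss bounds of [KNK25] require the radius to be at least the slack, and the modulus in [KDNK25] is a supremum with no Type-I restriction. We know of no earlier lower bound for outlier transfer that depends on $n_0$.

Our procedure combines the selection rule of [KK23] with a hinge penalty like the performance measure of Scott [S07]. The Littlestone dimension [L88] characterizes online learning and also private learning [ALMM19, BLM20]. Our use of it rests on Littlestone's standard optimal predictor, and on a splitting induction of the kind used for stable graphs [MS14].

## 2 Setup

### 2.1 Neyman–Pearson Classification

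We identify a classifier $h$ with the set of points it declares to be outliers. Let $\mathcal H$ be a hypothesis class of VC dimension $d$, and let $\mu_0$ be the common-class distribution. The Type-I error and the feasible set at threshold $a$ are

$$R_0(h)=\mu_0(h),\qquad \mathcal H_a=\{h\in\mathcal H:R_0(h)\le a\}.$$

Throughout, $0<\epsilon_0\le\alpha\le 1/8$ and $\rho\ge1$. In the upper bounds we assume that suprema over $\mathcal H$, and the set $f$ of Section 4.4, are measurable. This is automatic for countable $\mathcal H$.

### 2.2 Transfer Learning Setup

**Population Setup.** The source and target outlier distributions $\mu_S,\mu_T$ give Type-II errors $R_S(h)=1-\mu_S(h)$ and $R_T(h)=1-\mu_T(h)$. Let $h^*_{S,a}$ and $h^*_{T,a}$ minimize these over $\mathcal H_a$. As in [KK23], we assume that they exist, and we take $h^*_{S,a}$ to have the largest target error among source solutions.

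**Finite-Sample Setup.** A learner, possibly randomized, receives independent i.i.d. samples of sizes $n_0,n_S,n_T$ from $\mu_0,\mu_S,\mu_T$, and returns $\hat h\in\mathcal H$. We allow $n_T=0$, with $1/0=\infty$. Hats denote empirical quantities. The target excess error is

$$\mathcal E_T(\hat h)=[R_T(\hat h)-R_T(h^*_{T,\alpha})]_+ .$$

The learner **fails at accuracy $\varepsilon$** if $R_0(\hat h)>\alpha+\epsilon_0$ or $\mathcal E_T(\hat h)\ge\varepsilon$.

## 3 Transfer Between Population Problems

The following is Definition 4.1 of [KK23], with the threshold made explicit and $r=0$ allowed.

**Definition 3.1.** The triple $(\mu_0,\mu_S,\mu_T)$ has *exponent $(\rho,C)$ at threshold $a$ with radius $r\ge0$* if

$$
[R_T(h)-R_T(h^*_{S,a})]_+^{\rho}\ \le\ C\,[R_S(h)-R_S(h^*_{S,a})]_+\qquad\text{for all }h\in\mathcal H_{a+r}.
$$

An infeasible classifier can offset a mistake by spending more Type-I error. A positive radius demands that whatever offsets the mistake on the source also offsets it on the target. The next example shows how restrictive this is.

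**Example 1.** In $\mathbb R^2$, let $\mu_0=\mathcal N(0,I)$, $\mu_S=\mathcal N(e_1,I)$ and $\mu_T=\mathcal N(2e_1,I)$. This is a planar version of the opening example of [KK23]. Let $\mathcal H$ consist of the halfplanes $\{x:w\cdot x\ge z\}$ with $\|w\|=1$.

At threshold $a$, both problems are solved by $w=e_1$ and $z=z_a:=\Phi^{-1}(1-a)$. Write $w_1=1-v$ and $z=z_a+u$. The source and target errors exceed their optimal values by

$$\Phi(z_a-1+u+v)-\Phi(z_a-1)\qquad\text{and}\qquad \Phi(z_a-2+u+2v)-\Phi(z_a-2).$$

Feasibility means $u\ge0$. In that case the second quantity is at most $\min\{1,u+v\}$. The first is at least $c_\alpha\min\{1,u+v\}$ for some $c_\alpha>0$, uniformly in $a\in[\alpha,2\alpha]$. So $\rho=1$ at radius zero.

Now take $u=-v$ with $v>0$ small. The first quantity vanishes, the second is positive, and the Type-I error is arbitrarily close to $a$. Hence no exponent exists at any radius $r>0$.

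**Example 2** ([BLS10]). Let $\mu_S=(1-\pi)\mu_0+\pi\mu_T$ with $\pi>0$, and suppose $R_0(h^*_{T,a})=a$. Then

$$R_S(h)-R_S(h^*_{T,a})=(1-\pi)\big(a-R_0(h)\big)+\pi\big(R_T(h)-R_T(h^*_{T,a})\big).$$

So every source solution is a target solution, and the exponent is $(1,1/\pi)$ at radius zero. Outside $\mathcal H_a$ the first term changes sign, and the argument breaks down.

## 4 Finite-Sample Results

### 4.1 Necessity of the Radius

In [KK23], $\alpha$ is called *achievable* if the source and target density ratios with respect to $\mu_0$ each have an upper level set of $\mu_0$-mass exactly $\alpha$.

**Theorem 4.1.** There is a universal $c>0$ such that, for every $d\ge8$, some class of VC dimension $d$ has the following property. Let $0<r\le1/16$ and $n_0\le c\,\alpha d/r^2$, and let $n_S,n_T$ be arbitrary. For every learner there is a triple such that:

1. $\alpha$ is achievable, and the source and target problems at $\alpha$ have the same unique solution;
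2. the exponent is $(1,1)$ at threshold $\alpha$ with radius $r$;
3. with probability at least $1/4$, $\ \mathcal E_T(\hat h)\ge c\min\{1,\sqrt{d/n_T}\}$.

**Remark 1.** The class $\mathcal F_{\mathcal H}(\rho,\alpha,1,\Delta)$ of [KK23, Definition 4.3] imposes the exponent at radii below $2\alpha/d$. Take $r=2\alpha/d$. Whenever $n_0\le c\,d^3/(4\alpha)$, the lower bound (1.1) improves, for this $\mathcal H$, to the target-only rate $\min\{1,\sqrt{d/n_T}\}$. This is consistent with the upper bound of [KK23], which requires a larger radius in that regime.

**Remark 2.** The threshold is sharp up to a factor $\log(1/\alpha)$. Let $r\le\alpha$, and let $n_0$ exceed a large multiple of $\alpha d\log(1/\alpha)/r^2$. By Lemma 4.4 below, the set $\{h:\hat R_0(h)\le\alpha+r/2\}$ lies between $\mathcal H_\alpha$ and $\mathcal H_{\alpha+r}$ with high probability. The proof of [KK23, Theorem 4.6] needs nothing else from the common-class sample.

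### 4.2 Minimax Lower Bound at Radius Zero

By Theorem 4.1, a radius-zero condition at one threshold guarantees nothing for finite $n_0$. The examples above, however, satisfy the condition over a range of thresholds.

**Definition 4.2** (Class of distributions). Let $\mathcal G_{\mathcal H}(\rho,C,\Delta)$ consist of the triples that, at every $a\in[\alpha,\alpha+\epsilon_0]$, have exponent $(\rho,C)$ with radius zero and satisfy $R_T(h^*_{S,a})-R_T(h^*_{T,a})\le\Delta$. Achievability is not required.

**Theorem 4.3** (Minimax lower bound). Let $d\ge3$, and let $\mathcal H$ be the closed halfspaces of $\mathbb R^{d-1}$, which have VC dimension $d$. For every learner there is a triple in $\mathcal G_{\mathcal H}(\rho,1,\Delta)$ on which, with probability at least $1/4$, it fails at accuracy

$$
c\cdot\min\Big\{1,\ \ \Delta+\Big(\frac d{n_S}\Big)^{\frac1{2\rho}}+\Big(\frac{\alpha d}{\epsilon_0^2\,n_0}\Big)^{\frac1{2\rho}},\ \ \Big(\frac d{n_T}\Big)^{\frac12}\Big\}. \tag{4.1}
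$$

Here $c>0$ is universal.

**Remark 3.** Fix $\alpha$. With the customary slack $\epsilon_0\asymp\sqrt{d/n_0}$, the new term is of constant order. The source then brings no gain in rate, even when $\rho=1$ and $\Delta=0$.

### 4.3 Adaptive Rates

We use the following bound of Li, Long and Srinivasan [LLS01].

**Lemma 4.4.** There is a universal $K$ such that, for any distribution $\mu$ and any class $\mathcal A$ of VC dimension at most $d$, each statement below holds with probability at least $1-\delta$ over a sample of size $n$.

1. Let $0<\theta\le1$ and $0<\nu\le1/2$. If $n\ge \frac{K}{\theta^2\nu}\big(d\log\frac1\nu+\log\frac1\delta\big)$, then for all $A\in\mathcal A$,
$$|\hat\mu(A)-\mu(A)|\le\theta\big(\nu+\min\{\hat\mu(A),\mu(A)\}\big).$$
2. For all $A\in\mathcal A$, $\ |\hat\mu(A)-\mu(A)|\le e(n):=\sqrt{K(d+\log(1/\delta))/n}$.

The published bound has $\nu+\hat\mu(A)+\mu(A)$ in the parenthesis. Applying it with $\theta/3$ gives part 1, and part 2 follows by taking $\nu=1/2$.

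Put $e_S=e(n_S)$, $e_T=e(n_T)$, and

$$\eta_0=3\sqrt{\frac{K\alpha\,(d\log(1/\alpha)+\log(1/\delta))}{n_0}} .$$

The procedure lets the source data choose the threshold, by charging for Type-I error above $\alpha+\eta_0$. It uses no knowledge of $\rho$, $C$ or $\Delta$.

> **Candidates.** Let $\hat h_S$ minimize $\hat R_S(h)+\frac2{\epsilon_0}[\hat R_0(h)-\alpha-\eta_0]_+$ over $\mathcal H$. Let $\hat h_T$ minimize $\hat R_T(h)$ over $\{h\in\mathcal H:\hat R_0(h)\le\alpha+\eta_0\}$.
>
> **Selection.** Return $\hat h=\hat h_S$ if $n_T=0$ or $\hat R_T(\hat h_S)\le\hat R_T(\hat h_T)+2e_T$. Otherwise return $\hat h=\hat h_T$.

**Theorem 4.5.** Let $\mathcal H$ have VC dimension $d$, and suppose $\epsilon_0\ge4\eta_0$. For every triple in $\mathcal G_{\mathcal H}(\rho,C,\Delta)$, with probability at least $1-3\delta$,

$$
R_0(\hat h)\le\alpha+\epsilon_0,\qquad
\mathcal E_T(\hat h)\le\min\Big\{\Delta+C^{\frac1\rho}\Big(2e_S+\frac{4\eta_0}{\epsilon_0}\Big)^{\frac1\rho},\ 4e_T\Big\}.
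$$

*Proof.* Apply part 2 of Lemma 4.4 to both outlier samples. Apply part 1 to the common-class sample with $\nu=\alpha$ and $\theta=\eta_0/(3\alpha)$. On the intersection of these events, $|\hat R_0(h)-R_0(h)|\le\eta_0$ whenever either of the two errors is at most $2\alpha$.

*The source candidate.* Members of $\mathcal H_\alpha$ pay no penalty, so the penalty of $\hat h_S$ is at most $1$. Hence $\hat R_0(\hat h_S)\le\alpha+\eta_0+\epsilon_0/2$, and so $R_0(\hat h_S)\le\alpha+\epsilon_0$.

Let $a=\max\{\alpha,R_0(\hat h_S)\}$. Then

$$[\hat R_0(h^*_{S,a})-\alpha-\eta_0]_+\le a-\alpha,\qquad [\hat R_0(\hat h_S)-\alpha-\eta_0]_+\ge a-\alpha-2\eta_0 .$$

Comparing the penalized objective at $\hat h_S$ and at $h^*_{S,a}$ gives

$$R_S(\hat h_S)-R_S(h^*_{S,a})\le2e_S+4\eta_0/\epsilon_0.$$

Since $\hat h_S\in\mathcal H_a$, the exponent at threshold $a$ applies. Moreover, $R_T(h^*_{S,a})\le R_T(h^*_{T,a})+\Delta\le R_T(h^*_{T,\alpha})+\Delta$. So the first term of the minimum bounds $\mathcal E_T(\hat h_S)$.

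*The selection step.* The classifier $\hat h_T$ minimizes $\hat R_T$ over a set lying between $\mathcal H_\alpha$ and $\mathcal H_{\alpha+\epsilon_0}$. Thus $R_0(\hat h)\le\alpha+\epsilon_0$, and $\hat R_T(\hat h)\le\hat R_T(h^*_{T,\alpha})+2e_T$. The latter gives $\mathcal E_T(\hat h)\le4e_T$. Finally, $\hat h_S$ is rejected only when $R_T(\hat h_T)<R_T(\hat h_S)$, so $\mathcal E_T(\hat h)\le\mathcal E_T(\hat h_S)$. ∎

**Remark 4.** For fixed $\delta$ and $C$, Theorem 4.5 matches (4.1) up to constants and a factor $\log(1/\alpha)$ in $n_0$. Fix $\alpha$ and $\rho$ as well, and take $\Delta=n_T=0$ and $\epsilon_0=\varepsilon$. For halfspaces and small $\varepsilon$, the sample sizes necessary and sufficient for accuracy $\varepsilon$ are

$$n_S\asymp d/\varepsilon^{2\rho},\qquad n_0\asymp d/\varepsilon^{2\rho+2}.$$

These are worst-case rates. We do not claim that Examples 1 and 2 are this hard.

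### 4.4 Rates under Finite Littlestone Dimension

Consider complete binary trees whose internal nodes are labeled by points, with the two edges out of each node labeled $0$ and $1$. The Littlestone dimension of a class is the largest depth of such a tree in which every root-to-leaf path agrees with some hypothesis. It is at least the VC dimension.

Suppose a class has Littlestone dimension at most $L$, where $L\ge1$. For a point $x$, the hypotheses containing $x$ and those omitting $x$ cannot both form classes of dimension $L$. Let $f$ be the set of points $x$ for which the former do. This is Littlestone's predictor, and it satisfies

$$\{h: x\in h\triangle f\}\ \text{ has Littlestone dimension at most } L-1,\quad\text{for every }x. \tag{4.2}$$

**Lemma 4.6.** Let $\mu$ be a probability measure and $0<w\le1$. Suppose $\{h_1,\dots,h_N\}$ has Littlestone dimension at most $L\ge0$, and $|\mu(h_i)-\mu(h_j)|\ge w$ for $i\ne j$. Then $Nw\le5w^{2^{-L}}$.

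*Proof.* We use induction on $L$. The claim is clear when $N\le1$, which covers $L=0$. Otherwise, take $f$ as in (4.2) for this finite class, and sort the hypotheses by measure. Pairing $h_i$ with $h_{N+1-i}$ gives

$$\sum_i\mu(h_i\triangle f)\ \ge\ \sum_i|\mu(h_i)-\mu(f)|\ \ge\ w\lfloor N^2/4\rfloor\ \ge\ wN^2/5 .$$

So some point lies in $h_i\triangle f$ for at least $wN^2/5$ indices $i$. By (4.2) and the induction hypothesis, $w^2N^2/5\le5w^{2^{-(L-1)}}$. Taking square roots finishes the proof. ∎

Now let $\mathcal H$ have Littlestone dimension $L\in[1,\infty)$, with $f$ as in (4.2). Define

$$
\theta=\frac1{\epsilon_0}\Big(\frac{\epsilon_0}{50}\Big)^{2^L},\qquad w_h=\theta\big(\epsilon_0+\hat\mu_0(h\triangle f)\big),\qquad I_h=[\hat R_0(h)-w_h,\ \hat R_0(h)+w_h].
$$

Note that $\theta\le\epsilon_0/2500$. We will see that $I_h$ is a confidence interval for $R_0(h)$, up to an unknown shift shared by all $h$. Allowing this shift shortens the intervals enough to give the sharp exponent.

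**Lemma 4.7.** For every common-class sample, some $\hat a\in[\alpha+\epsilon_0/4,\ \alpha+3\epsilon_0/4]$ lies in none of the intervals $I_h$.

*Proof.* Suppose not, and write $m_h=\hat\mu_0(h\triangle f)$. If $m_h\le\epsilon_0/16$, then $I_h$ lies within $\epsilon_0/8$ of $\hat\mu_0(f)$. Such intervals cover length at most $\epsilon_0/4$. The remaining intervals therefore cover length at least $\epsilon_0/4$, and they satisfy $w_h\le17\theta m_h$.

There are only finitely many distinct intervals. Choosing greedily by length among the remaining ones, we obtain disjoint intervals $I_{h_1},\dots,I_{h_N}$ of total length at least $\epsilon_0/12$. Thus $\sum_im_{h_i}\ge\epsilon_0/(408\,\theta)$. Some point then lies in $h_i\triangle f$ for $N'\ge\epsilon_0/(408\,\theta)$ indices.

By (4.2), these $N'$ hypotheses have Littlestone dimension at most $L-1$. By disjointness, their $\hat\mu_0$-measures are separated by at least $w:=\theta\epsilon_0=(\epsilon_0/50)^{2^L}$. Lemma 4.6 gives

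$$\epsilon_0^2/408\ \le\ N'w\ \le\ 5w^{2^{-(L-1)}}=\epsilon_0^2/500,$$

a contradiction. ∎

> **Procedure.** Choose $\hat a$ as in Lemma 4.7, and let $\hat{\mathcal H}=\{h\in\mathcal H:\hat R_0(h)\le\hat a\}$. Let $\hat h_S$ and $\hat h_T$ minimize $\hat R_S$ and $\hat R_T$ over $\hat{\mathcal H}$. Select between them as in Section 4.3.

**Theorem 4.8.** There is a universal $K'$ such that the following holds whenever

$$n_0\ \ge\ K'\Big(\frac{50}{\epsilon_0}\Big)^{2^{L+1}-1}\Big(L\log\frac1{\epsilon_0}+\log\frac1\delta\Big).$$

For every $\mu_0$, with probability at least $1-\delta$, we have $\hat{\mathcal H}=\mathcal H_a$ for some $a\in[\alpha,\alpha+\epsilon_0]$. Consequently, for every triple in $\mathcal G_{\mathcal H}(\rho,C,\Delta)$ and all $n_S,n_T$, with probability at least $1-3\delta$,

$$R_0(\hat h)\le\alpha+\epsilon_0,\qquad\mathcal E_T(\hat h)\le\min\{\Delta+(2Ce_S)^{1/\rho},\ 4e_T\}.$$

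*Proof.* The classes $\{h\setminus f:h\in\mathcal H\}$, $\{f\setminus h:h\in\mathcal H\}$ and $\{f\}$ have VC dimension at most $L$. Apply part 1 of Lemma 4.4 to each, with $\nu=\epsilon_0/2$ and confidence parameter $\delta/3$. The sample is large enough because $1/(\theta^2\epsilon_0)=50(50/\epsilon_0)^{2^{L+1}-1}$.

Let $b=\mu_0(f)-\hat\mu_0(f)$, so that $|b|\le2\theta\le\epsilon_0/4$. Every measure satisfies $\mu(h)=\mu(f)+\mu(h\setminus f)-\mu(f\setminus h)$. Hence

$$|R_0(h)-b-\hat R_0(h)|\le w_h\qquad\text{for all }h\in\mathcal H.$$

Both $R_0(h)-b$ and $\hat R_0(h)$ thus belong to $I_h$, so they lie strictly on the same side of $\hat a$. Therefore $\hat{\mathcal H}=\mathcal H_a$ for $a=\hat a+b\in[\alpha,\alpha+\epsilon_0]$.

On the events of part 2 of Lemma 4.4, we now have $\hat h_S\in\mathcal H_a$ and $R_S(\hat h_S)-R_S(h^*_{S,a})\le2e_S$. The proof ends as in Theorem 4.5. ∎

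The exponent $2^{L+1}-1$ is optimal for every $L$.

**Theorem 4.9.** For every $L\ge1$, some class of Littlestone dimension $L$ has the following property. Let $\epsilon_0\le10^{-3}$ and $n_T=0$, and suppose

$$n_0\ \le\ \frac1{\log(1/\epsilon_0)}\Big(\frac1{64\,\epsilon_0}\Big)^{2^{L+1}-1}.$$

Then, for every $n_S$ and every learner, there is a triple in $\mathcal G_{\mathcal H}(1,1,0)$ for which $\mathcal E_T(\hat h)\ge\epsilon_0^{2^L}$ with probability at least $1/4$.

**Remark 5.** This error does not decrease with $n_S$. So, up to logarithms, the worst-case slack needed to attain (1.1) for all $n_S$ is $n_0^{-1/(2^{L+1}-1)}$. For $L=1,2,3$ this is $n_0^{-1/3}$, $n_0^{-1/7}$ and $n_0^{-1/15}$.

**Theorem 4.10.** Let $\mathcal H$ be closed under complement and have infinite Littlestone dimension. For all $n_0,n_S,n_T$ and every learner, there is a triple in $\mathcal G_{\mathcal H}(\rho,1,0)$ on which, with probability at least $1/4$, the learner fails at accuracy

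$$\frac1{40}\min\Big\{1,\ \Big(\frac{\alpha}{\epsilon_0^2n_0}\Big)^{\frac1{2\rho}},\ n_T^{-\frac12}\Big\}.$$

This remains true if the learner may return any measurable set.

Theorems 4.8 and 4.10 together give a characterization.

**Corollary 4.11.** Let $\mathcal H$ be closed under complement, and fix $\alpha,\epsilon_0,\rho$. The following are equivalent.

1. $\mathcal H$ has finite Littlestone dimension.
2. There is a finite $n_0$ such that, for every $\varepsilon>0$, some learner with $n_0$ common-class points, finitely many source outliers and no target outliers fails at accuracy $\varepsilon$ with probability at most $1/8$ on every triple in $\mathcal G_{\mathcal H}(\rho,1,0)$.

**Remark 6.** Some condition such as closure under complement is needed. One-sided thresholds on $\mathbb N$ have infinite Littlestone dimension, yet they can be learned without any outliers by returning the largest empirically feasible set [KK24].

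## 5 Overview of Proofs of the Lower Bounds

The constructions in [KK23] keep $\mu_0$ fixed and hide a sign vector $\sigma$ in the outlier distributions. We use their pairs of points with tilted masses. For the terms involving $n_0$, however, we hide $\sigma$ in $\mu_0$ and $\mu_T$ and keep the source fixed. A wrong sign then costs a little Type-I error and no source error.

For Theorem 4.1, this cost pushes every wrong classifier beyond the radius.

For the other results, the exponent must hold over a whole range of thresholds. We therefore add points that carry common-class and source mass but no target mass. A classifier with wrong signs can afford fewer of these points, so it is suboptimal for the source at every threshold. Meanwhile, spending slack on these points gains nothing on the target.

In Theorems 4.3 and 4.10 the added points form a long chain. Their source mass is of order $1/\epsilon_0$ times their common-class mass, which explains the factor $1/\epsilon_0$ in the rate. Finite Littlestone dimension rules out arbitrarily long chains, so Theorem 4.9 uses a mixed-radix number system in their place.

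We need three standard tools. First, if two distributions differ by exchanging masses $p\ge q>0$ between two points, then

$$\mathrm{KL}=(p-q)\log(p/q)\le(p-q)^2/q. \tag{5.1}$$

Below, $\mathrm{dist}$ denotes Hamming distance.

**Lemma 5.1** ([T09, Lemma 2.9 and Theorem 2.5]). For $d\ge8$, there are $\sigma^0,\dots,\sigma^M\in\{\pm1\}^d$ with $M\ge2^{d/8}$ and pairwise distances at least $d/8$. If $M\ge2$ and $\mathrm{KL}(\Pi_j\|\Pi_0)\le\frac1{16}\log M$ for all $j$, then any test among $\Pi_0,\dots,\Pi_M$ errs with probability at least $1/4$ under one of them.

**Lemma 5.2** (Assouad's method). Let $\Pi_\sigma$, $\sigma\in\{\pm1\}^m$, satisfy $\mathrm{KL}(\Pi_\sigma\|\Pi_{\sigma'})\le2/25$ whenever $\mathrm{dist}(\sigma,\sigma')=1$. For every estimator $\hat\sigma$, some $\sigma$ has $\Pi_\sigma(\mathrm{dist}(\hat\sigma,\sigma)\ge m/5)\ge1/4$.

*Proof.* By Pinsker's inequality, neighboring distributions are within $1/5$ in total variation. For uniform $\sigma$, each coordinate is therefore wrong with probability at least $2/5$. Hence $\frac{2m}5\le\mathbb E\,\mathrm{dist}\le \frac m5+\frac{4m}5\,\mathbb P(\mathrm{dist}\ge m/5)$. ∎

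The complete proofs are in Appendices A–D. There, $\Pi_\sigma$ is the joint law of the three samples, and all unspecified masses are zero.

## Appendix A: Proof of Theorem 4.1

Let $\Sigma\subset\{\pm1\}^d$ be the packing of Lemma 5.1. The domain consists of points $x_0$, $x_\star$ and $u_{i,b}$ (for $i\le d$, $b=\pm1$), together with a set $Z$ of $d$ further points.

Let $\mathcal H$ consist of all subsets of $Z$ and the sets $h_\tau=\{u_{i,\tau_i}:i\le d\}$ for $\tau\in\Sigma$. The set $Z$ is shattered and no hypothesis has more than $d$ points, so the VC dimension is $d$. Fix $\sigma\in\Sigma$ and put $t=\frac1{30}\min\{1,\sqrt{d/n_T}\}$.

**Distributions.** Set

$$
\mu_0(u_{i,b})=\frac{\alpha+9r\,\mathbf 1\{b\ne\sigma_i\}}d,\qquad\mu_S(u_{i,b})=\frac1{2d},\qquad\mu_T(u_{i,b})=\frac{1+tb\sigma_i}{4d},
$$

with $\mu_0(x_0)=1-2\alpha-9r>0$ and $\mu_T(x_\star)=1/2$.

**Verifying the transfer condition.** We have $R_0(h_\sigma)=\alpha$, while $R_0(h_\tau)\ge\alpha+9r/8$ for $\tau\ne\sigma$. So $\mathcal H_{\alpha+r}$ consists of $h_\sigma$ and the subsets of $Z$. The latter have source excess $1/2$ and target excess $(1+t)/4\le1/2$. Thus $h_\sigma$ is the unique solution of both problems, and the exponent is $(1,1)$.

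Among points of positive $\mu_0$-mass, both density ratios are maximal exactly on $h_\sigma$. Hence $\alpha$ is achievable.

**KL divergence bound.** The source does not depend on $\sigma$. Suppose $n_0\le\alpha d/(30000\,r^2)$. Summing (5.1) over the pairs gives

$$\mathrm{KL}(\Pi_\sigma\|\Pi_\tau)\le\frac{81n_0r^2}\alpha+2n_Tt^2\le0.005\,d\le\frac1{16}\log 2^{d/8}.$$

By Lemma 5.1, for some $\sigma$ we have $\hat h\ne h_\sigma$ with probability at least $1/4$. Every hypothesis other than $h_\sigma$ has target excess at least $\frac d8\cdot\frac{2t}{4d}=t/16$. ∎

## Appendix B: Proof of Theorem 4.3

Let $m=d-2$. We treat three cases, one for each summand in (4.1). In each case $t=\frac15\min\{1,\xi,\sqrt{m/n_T}\}$, with the following parameters.

| Case | $\xi$ | Chain length $N$ | Source tilt $s$ |
|---|---|---|---|
| 1 | $(\alpha m/(\epsilon_0^2n_0))^{1/(2\rho)}$ | $\lfloor m/t^\rho\rfloor$ | $0$ |
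| 2 | $(m/n_S)^{1/(2\rho)}$ | $0$ | $t^\rho/2$ |
| 3 | $\Delta$ | $0$ | $0$ |

**The points.** Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{d-1}$. For $1\le i\le m$, $b=\pm1$ and $1\le j\le N$, put

$$x_\star=0,\qquad x_0=e_0,\qquad u_{i,b}=be_i,\qquad v_{i,b}=e_0+be_i,\qquad y_j=\tfrac j{N+1}e_0 .$$

For $\tau\in\{\pm1\}^m$ and $0\le k\le N$, define the halfspace

$$h_{\tau,k}=\Big\{x:\ \Big\langle x,\ e_0-2\sum_{i=1}^m\tau_ie_i\Big\rangle\le\frac k{N+1}\Big\}.$$

Among the points above, it contains exactly $x_\star$, the points $u_{i,\tau_i}$ and $v_{i,\tau_i}$, and $y_1,\dots,y_k$.

Now let $h=\{\phi\ge0\}$, with $\phi$ affine, be any halfspace that omits $x_0$. It has the following properties.

- **(a)** It contains at most one of $v_{i,+1},v_{i,-1}$, since their midpoint is $x_0$.
- **(b)** If $x_\star\in h$, it contains at least one of $u_{i,+1},u_{i,-1}$, since their midpoint is $x_\star$.
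- **(c)** If $x_\star\in h$ and $v_{i,b}\in h$, then $u_{i,b}\in h$, since $\phi(u_{i,b})=\phi(x_\star)+\phi(v_{i,b})-\phi(x_0)$.

**Distribution $\mu_0$.** Fix $\sigma\in\{\pm1\}^m$. In Cases 2 and 3, let $\mu_0$ be the point mass at $x_0$. In Case 1, let $\eta=\epsilon_0t^\rho$ and

$$\mu_0(u_{i,b})=\frac{\alpha+\eta\,\mathbf 1\{b\neq\sigma_i\}}m,\qquad\mu_0(y_j)=\frac\eta m .$$

These masses sum to at most $2\alpha+2\epsilon_0\le1/2$, and the rest goes to $x_0$. In all cases, every $h\in\mathcal H_{\alpha+\epsilon_0}$ omits $x_0$.

**Distribution $\mu_S$.** Let $\mu_S(v_{i,b})=(1+sb\sigma_i)/(8m)$ and $\mu_S(y_j)=t^\rho/(8m)$. The remaining mass, at least $5/8$, goes to $x_\star$.

**Distribution $\mu_T$.** Let $\mu_T(v_{i,b})=(1+tb\sigma_i)/(16m)$ and $\mu_T(x_0)=7/8$.

**Verifying the transfer condition.** Fix $a\in[\alpha,\alpha+\epsilon_0]$. Let $k=\lfloor m(a-\alpha)/\eta\rfloor\le N$ in Case 1, and $k=0$ otherwise. Then $h^\circ:=h_{\sigma,k}$ belongs to $\mathcal H_a$.

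For $h\in\mathcal H_a$, write $S(h)=R_S(h)-R_S(h^\circ)$ and $T(h)=R_T(h)-R_T(h^\circ)$. Let $D$ count the indices $i$ with $v_{i,-\sigma_i}\in h$. Let $D'$ count those for which $h$ contains neither $v_{i,+1}$ nor $v_{i,-1}$. By (a),

$$
\frac{t(D+D')}{8m}\ \le\ T(h)=\frac{2tD+(1+t)D'}{16m}\ \le\ \frac{tD+D'}{8m}\ \le\ \frac18. \tag{B.1}
$$

In particular, $h^\circ$ solves the target problem. If $x_\star\notin h$, then $S(h)\ge1/4$, which exceeds every difference of target errors within $\mathcal H_a$. It remains to consider $h$ containing $x_\star$.

*Cases 1 and 2.* We claim that

$$S(h)\ge\frac{t^\rho D+D'}{8m}.$$

In Case 1, suppose $h$ contains $j$ of the points $y_1,\dots,y_N$. By (b) and (c), $R_0(h)\ge\alpha+(D+j)\eta/m$, so $j\le k-D$. The claim follows because $S(h)=(t^\rho(k-j)+D')/(8m)$. In Case 2, it follows from $S(h)=(2sD+(1+s)D')/(8m)$.

The number $(tD+D')/(8m)$ is an average of $8m$ values from $\{t,1,0\}$. Jensen's inequality and (B.1) therefore give

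$$T(h)^\rho\le\frac{t^\rho D+D'}{8m}\le S(h).$$

So $h^\circ$ solves the source problem, every source solution is a target solution, and the exponent is $(\rho,1)$.

*Case 3.* Here $S(h)=D'/(8m)$. A source solution of largest target error is $h_{-\sigma,0}$, whose target excess is $t/8\le\Delta$. By (B.1), $T(h)-t/8\le S(h)\le1$. The exponent is again $(\rho,1)$.

Thus all the triples belong to $\mathcal G_{\mathcal H}(\rho,1,\Delta)$.

**KL divergence bound.** Flip one coordinate of $\sigma$ and apply (5.1).

- The target sample contributes at most $n_Tt^2/(2m)\le1/50$.
- In Case 1, the common-class sample contributes at most $n_0\eta^2/(\alpha m)\le1/25$.
- In Case 2, the source sample contributes at most $n_St^{2\rho}/m\le1/25$.

No other sample depends on $\sigma$, so Lemma 5.2 applies.

**Reduction to estimating $\sigma$.** Set $\hat\sigma_i=+1$ if $v_{i,+1}\in\hat h$, and $\hat\sigma_i=-1$ otherwise. If $R_0(\hat h)\le\alpha+\epsilon_0$, then (a) gives $D+D'\ge\mathrm{dist}(\hat\sigma,\sigma)$. The target error of $h^\circ$ does not depend on $a$, so (B.1) bounds $\mathcal E_T(\hat h)$ from below.

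By Lemma 5.2, for some $\sigma$ the learner fails at accuracy $t/40$ with probability at least $1/4$. Choosing the case with the largest $\xi$, and using $m\ge d/3$, gives (4.1). ∎

## Appendix C: Proof of Theorem 4.9

The domain consists of $x_0$, $x_\star$ and disjoint countably infinite sets $G_1,\dots,G_L$. Let

$$\mathcal H=\big\{\{x_\star,g_1,\dots,g_L\}:g_\ell\in G_\ell\big\}.$$

This class shatters any set with one point from each $G_\ell$. An online learner that predicts $1$ only on $x_\star$ and on known positive points makes at most $L$ mistakes. So the Littlestone dimension is $L$.

**Scales.** Let $p=\lfloor1/(32\epsilon_0)\rfloor\ge1/(64\epsilon_0)$, and define

$$q_\ell=2p^{2^{\ell-1}},\qquad W_1=2\epsilon_0,\qquad W_{\ell+1}=W_\ell/q_\ell .$$

Then $q_1W_1\le1/8$ and $q_{\ell+1}W_{\ell+1}=q_\ell W_\ell/2$. Put

$$N=\prod_{\ell=1}^Lq_\ell=2^Lp^{2^L-1},\qquad B=\frac N{q_1},\qquad\eta=W_{L+1}=\frac{2\epsilon_0}N,\qquad\kappa=\frac1{5q_1N}.$$

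Since $p\le1/(32\epsilon_0)$, we have $\kappa\ge(32\epsilon_0)^{2^L}/(10\cdot2^L)\ge\epsilon_0^{2^L}$.

Choose distinct points $u_{i,b}\in G_1$ for $0\le i<q_1$ and $b=\pm1$. For each $\ell\ge2$, choose distinct points $y_{\ell,j}\in G_\ell$ for $0\le j<q_\ell$. Fix $\sigma\in\{\pm1\}^{q_1}$.

**Distribution $\mu_0$.** Set

$$\mu_0(x_\star)=\alpha-\epsilon_0,\qquad\mu_0(u_{i,b})=\epsilon_0+\big(iB+\mathbf 1\{b\ne\sigma_i\}\big)\eta,\qquad\mu_0(y_{\ell,j})=jW_{\ell+1}.$$

Each $u_{i,b}$ has mass in $[\epsilon_0,3\epsilon_0]$, so these points have total mass at most $3q_1W_1\le3/8$. The points $y_{\ell,j}$ have total mass at most $\sum_{\ell\ge2}q_\ell W_\ell/2\le q_1W_1/2\le1/16$. The remaining mass goes to $x_0$ and does not depend on $\sigma$.

**Distribution $\mu_S$.** Set $\mu_S(u_{i,b})=(N+iB)\kappa$ and $\mu_S(y_{\ell,j})=(\kappa/\eta)\,\mu_0(y_{\ell,j})$. These sum to at most $(4+\frac12)q_1N\kappa<1$. The rest goes to $x_0$.

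**Distribution $\mu_T$.** Set $\mu_T(u_{i,\sigma_i})=\kappa$ for each $i$, with the rest on $x_0$.

**Verifying the transfer condition.** By mixed-radix expansion, the possible values of $\mu_0(\{g_2,\dots,g_L\})$ are exactly $j\eta$ for integers $0\le j<B$. When $L=1$, we have $B=1$ and $j=0$. If $g_1=u_{i,b}$ and $k=iB+j$, then

$$R_0(h)=\alpha+\big(k+\mathbf 1\{b\ne\sigma_i\}\big)\eta,\qquad\mu_S(h)=(N+k)\kappa .$$

For any other $g_1$, we have $\mu_S(h)=j\kappa\le(N-1)\kappa$.

Call $h$ *good* if $g_1=u_{i,\sigma_i}$ for some $i$. Good hypotheses realize every $k\in\{0,\dots,N-1\}$. They have target mass $\kappa$, and all other hypotheses have target mass $0$.

Fix $a\in[\alpha,\alpha+\epsilon_0]$, and let $k^*=\lfloor(a-\alpha)/\eta\rfloor\le N/2$. The source solutions at $a$ are the good hypotheses with $k=k^*$, and they are also target solutions. Any member of $\mathcal H_a$ that is not good has source excess at least $\kappa$ and target excess exactly $\kappa$. Hence the triple lies in $\mathcal G_{\mathcal H}(1,1,0)$.

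**Posterior bound.** The learner needs only one correct sign, and it may choose which one to guess. We therefore bound all the posteriors at once.

Let $\sigma$ be uniform. The source sample is independent of $\sigma$. Let $Y_i$ be the number of common-class observations at $u_{i,+1}$ minus the number at $u_{i,-1}$. Put $\lambda=\eta/\epsilon_0\le(64\epsilon_0)^{2^L-1}$.

The likelihood factorizes over $i$, and the posterior log-odds of $\sigma_i$ are at most $\lambda|Y_i|$ in absolute value. Since the logistic function is $\frac14$-Lipschitz,

$$\mathbb P(\hat h\text{ is good})\le\frac12+\frac\lambda4\,\mathbb E\max_i|Y_i| . \tag{C.1}$$

Given $\sigma$, each $Y_i$ is a sum of $n_0$ independent variables in $\{-1,0,1\}$, with mean $\pm\eta$ and second moment at most $6\epsilon_0$. Recall that $e^x\le1+x+x^2$ for $|x|\le1$. So for $0<z\le1$,

$$\mathbb E\,e^{\pm zY_i}\le\exp(n_0\eta z+6n_0\epsilon_0z^2).$$

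Let $\Lambda=\log(1/\epsilon_0)\ge\log(2q_1)$. Jensen's inequality yields

$$\mathbb E\max_i|Y_i|\le\Lambda/z+n_0\eta+6n_0\epsilon_0z .$$

Take $z=2\lambda\Lambda$, which is at most $128\epsilon_0\log(1/\epsilon_0)\le1$. The assumption on $n_0$ gives $n_0\epsilon_0\lambda^2\le1/(64\Lambda)$. Hence

$$\lambda\,\mathbb E\max_i|Y_i|\le\frac12+(1+12\Lambda)\,n_0\epsilon_0\lambda^2\le\frac12+\frac{13}{64}<1 .$$

By (C.1), for some $\sigma$ the output is not good with probability at least $1/4$. On that event, $\mathcal E_T(\hat h)=\kappa\ge\epsilon_0^{2^L}$. ∎

## Appendix D: Proof of Theorem 4.10

We use a theorem of Shelah and Hodges, in the form of [ALMM19, Theorem 3]. If $\mathcal H$ has infinite Littlestone dimension, then for every $k$ there are points $z_1,\dots,z_k$ and hypotheses $h_1,\dots,h_k$ such that $z_j\in h_i$ exactly when $i\le j$. Thus $\mathcal H$ realizes every nonempty suffix of this sequence. By closure under complement, it also realizes every proper prefix.

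Put

$$t=\frac15\min\Big\{1,\Big(\frac\alpha{\epsilon_0^2n_0}\Big)^{\frac1{2\rho}},n_T^{-\frac12}\Big\},\qquad\eta=\epsilon_0t^\rho,\qquad N=\lfloor t^{-\rho}\rfloor .$$

Take such a sequence of length $2N+3$, and name its points in order

$$u_{+1},\ y_1,\dots,y_N,\ x_0,\ y_{N+1},\dots,y_{2N},\ u_{-1}.$$

**Distributions.** For $\sigma=\pm1$, assign the following masses, and put the remainder of each distribution on $x_0$.

| | $u_\sigma$ | $u_{-\sigma}$ | each $y_j$ |
|---|---|---|---|
| $\mu_0$ | $\alpha$ | $\alpha+\eta$ | $\eta$ |
| $\mu_S$ | $3/8$ | $3/8$ | $t^\rho/8$ |
| $\mu_T$ | $(1+t)/16$ | $(1-t)/16$ | $0$ |

**Verifying the transfer condition.** We have $\mu_0(x_0)\ge1-2\alpha-3\epsilon_0\ge3/8$. So a set of Type-I error at most $\alpha+\epsilon_0$ omits $x_0$. It also contains at most one of $u_{+1},u_{-1}$, since $\epsilon_0\le\alpha$.

Fix $a\in[\alpha,\alpha+\epsilon_0]$ and let $k=\lfloor(a-\alpha)/\eta\rfloor\le N$. Let $h^\circ\in\mathcal H_a$ realize the prefix or suffix consisting of $u_\sigma$ and its $k$ nearest neighbors. Compare any set $h$ of Type-I error at most $a$ with $h^\circ$.

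- If $u_\sigma\in h$, then $h$ contains at most $k$ points $y_j$. Its source excess is nonnegative, and its target excess is zero.
- If $u_{-\sigma}\in h$, then $h$ contains at most $k-1$ points $y_j$. Its source excess is at least $t^\rho/8$, and its target excess is $t/8$.
- If $h$ contains neither, then $\mu_S(h)\le1/4$. Its source excess is at least $1/8$, and its target excess lies in $[t/8,1/8]$.

Both triples therefore belong to $\mathcal G_{\mathcal H}(\rho,1,0)$.

**KL divergence bound.** By (5.1),

$$\mathrm{KL}(\Pi_\sigma\|\Pi_{-\sigma})\le n_0\eta^2/\alpha+n_Tt^2/2\le2/25 .$$

Let $\hat\sigma=+1$ if $u_{+1}\in\hat h$, and $\hat\sigma=-1$ otherwise. By Lemma 5.2 with $m=1$, for some $\sigma$ we have $\hat\sigma\ne\sigma$ with probability at least $1/4$. On that event, either $R_0(\hat h)>\alpha+\epsilon_0$, or $\hat h$ omits $u_\sigma$ and $\mathcal E_T(\hat h)\ge t/8$. ∎
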